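\documentclass[10pt, a4paper]{scrartcl}

\usepackage{amssymb, amsmath, amsthm}
\usepackage[authoryear, round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{Probing uniformly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Probing reduction turns a family of cost-sensitive classifiers into a probabilistic classifier by averaging their votes. Its known guarantee bounds the regret on average over the cost weights, that is, for the Brier score. We bound the regret of the same predictor under general bounded proper scoring rules, by a weighted inequality with best constant $1/\ln 2$. As a consequence, if every classifier is within $\eps$ of the Bayes loss then the predictor is within $2\eps\log_2(1/\eps)$ of the Bayes loss at every cost weight. The known guarantee only yields $\sqrt{2\eps}$, and the new bound is asymptotically exact. We also show that the best bound achievable by any rule for combining the votes is $\frac12\eps\log_3(1/\eps)+O(\eps)$. Finally, we find that knowledge of the feature distribution reduces the optimal order by exactly the factor $\ln\ln(1/\eps)$.
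\end{abstract}

\section{Introduction}
\label{se:intro}

A crisp classifier is trained for one ratio of misclassification costs. A probabilistic classifier is meant to serve all ratios at once, since each user can compare its output with a threshold of their own. Probing reduction \citep{LZ} builds the second kind of classifier from the first. One crisp classifier is trained for each cost weight, and the share of positive votes is reported as the probability of the positive class.

The main result on this method is Theorem~2 of \cite{LZ}, which was generalised and rigorously proved as Theorem~4.2 of \cite{Tasche}. It says that the regret of the probing predictor, averaged over the cost weights, does not exceed the average regret of the classifiers. A user, however, works with one particular cost weight. If all classifiers have regret at most $\eps$, the theorem promises this user only a regret of order $\sqrt{\eps}$. In this paper, we determine how large the regret can really be.

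Three strands of the literature are close to this question:
\begin{itemize}
\item Rearrangement \citep{Lorentz, CFG}. Sorting a non-monotone estimate of a monotone function reduces its error with respect to submodular criteria. This does not control the regret at a single cost weight, which sorting can increase.
\item Omniprediction \citep{Gopalan, OKK, GT, NR}. One predictor is learnt for many losses. In particular, \cite{GT} merge cost-sensitive classifiers so that every cost weight is served. The merging is fitted on a labelled sample of size $n$ and adds a regret term of order $n^{-1/2}$, up to logarithmic factors.
\item Minimax aggregation with unlabelled data \citep{BF}. Classifiers with known error bounds are combined optimally for one loss which is fixed in advance.
\end{itemize}
To the best of our knowledge, no uniform bound of smaller order than $\sqrt{\eps}$ has been available for combining cost-sensitive classifiers without labels. Our contributions are the following:
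\begin{itemize}
\item We extend the probing theorem, for the unchanged predictor, to general bounded proper scoring rules and to all $L^p$-norms of the regret. At every single cost weight we obtain the bound $2\eps\log_2(1/\eps)$ (Theorem~\ref{th:main}). The leading constant cannot be reduced (Example~\ref{ex:sharp}).
\item We construct a rule for combining the votes whose regret is at most $\frac12\eps\log_3(1/\eps)+4\eps$ at every cost weight, and we prove that no rule improves on this by more than $O(\eps)$ (Theorem~\ref{th:votes}).
\item We show that the optimal order is $\eps\ln(1/\eps)/\ln\ln(1/\eps)$ if the rule may also use the distribution of the features (Theorem~\ref{th:unlabelled}).
\end{itemize}

Section~\ref{se:stage} introduces the notation. Section~\ref{se:probing} deals with the probing predictor and Section~\ref{se:optimal} with optimal combination rules. Section~\ref{se:conclusions} sums up and lists what remains open. The longer proofs are collected in Appendix~\ref{se:proofs}.

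\section{Setting the stage}
\label{se:stage}

\subsection{Notation and setting}

Like \cite{Tasche}, we work at population level. Our assumptions are those of Theorem~4.2 of that paper.

\begin{assumption}\label{as:setting}
On a probability space $(\Omega,\mathcal{A},P)$, we are given a sub-$\sigma$-field $\mathcal{H}\subset\mathcal{A}$, an event $A\in\mathcal{A}\setminus\mathcal{H}$ with $0<P[A]<1$, and events $H(t)\in\mathcal{H}$ for $t\in(0,1)$. The function $h(t,\omega)=\one_{H(t)}(\omega)$ is $\mathcal{B}((0,1))\otimes\mathcal{H}$-measurable.
\end{assumption}

\noindent\textbf{Interpretation and conventions}
\begin{itemize}
\item $A$ is the positive class and $\mathcal{H}$ is the information carried by the features. We fix a $[0,1]$-valued version $\Psi$ of the posterior probability $P[A\,|\,\mathcal{H}]$.
\item $H(t)$ is the classifier trained for cost weight $t$. We call $h(t,\omega)$ its \emph{vote} on the instance $\omega$ and usually drop $\omega$ from the notation.
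\item Randomised predictors use a variable $U$ which is uniform on $(0,1)$ and independent of $\mathcal{A}$.
\item $|S|$ is the Lebesgue measure of $S\subset\mathbb{R}$, and $\|\cdot\|_p$ is the norm of $L^p((0,1))$.
\end{itemize}
A collection of objects as in Assumption~\ref{as:setting} is called a \emph{model}. In examples we list a set $\mathfrak{X}$ of \emph{types} of instances, with their probabilities, posteriors and votes. The model is then $\Omega=\mathfrak{X}\times\{0,1\}$ and $A=\mathfrak{X}\times\{1\}$, with $\mathcal{H}$ generated by the first coordinate. Any probability left over goes to a neutral type with $\Psi=1/2$ and $h=\one_{(0,1/2)}$, on which all votes are optimal.

\subsection{Regret curves and proper scoring rules}

The cost-weighted mean loss of a classifier $H$ is $L(H,t)=(1-t)\,P[A\cap H^c]+t\,P[A^c\cap H]$. Its minimum over $H\in\mathcal{H}$ is the Bayes loss $L^\ast_{\mathcal{H}}(t)=L(\{\Psi>t\},t)$.

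\begin{definition}[Regret curves]
Let $Z$ be a $[0,1]$-valued and $\mathcal{H}\vee\sigma(U)$-measurable random variable. The \emph{regret curves} of the classifiers and of $Z$ are
$$r(t)\ =\ L(H(t),t)-L^\ast_{\mathcal{H}}(t)\quad\text{and}\quad R_Z(t)\ =\ L(\{Z>t\},t)-L^\ast_{\mathcal{H}}(t),\qquad 0<t<1.$$
\end{definition}

Thus $R_Z$ is the gap between the Brier curves \citep{HFF} of $Z$ and $\Psi$, in the scaling of \cite{Tasche}. For $x\in\{0,1\}$ and $\psi\in[0,1]$, let
$$e(x,t,\psi)\ =\ x\,(t-\psi)^+ + (1-x)\,(\psi-t)^+\qquad\text{and}\qquad e_\psi(t)\ =\ e(h(t),t,\psi).$$
Given $\mathcal{H}\vee\sigma(U)$, the decision $x$ has mean loss $(1-t)\,\Psi+x\,(t-\Psi)$. Subtracting the minimum over $x$ shows that
\begin{equation}\label{eq:regret}
r(t)\ =\ E[e_\Psi(t)]\qquad\text{and}\qquad R_Z(t)\ =\ E\bigl[e(\one_{\{Z>t\}},t,\Psi)\bigr].
\end{equation}

A measure $W$ on $(0,1)$ with $\int t\,(1-t)\,W(dt)<\infty$ defines the proper scoring rule
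$$\ell_W(z,1)\ =\ \int (1-t)\,\one_{\{z\le t\}}\,W(dt),\qquad \ell_W(z,0)\ =\ \int t\,\one_{\{z>t\}}\,W(dt).$$
Up to normalisation and mild regularity conditions, all proper scoring rules arise in this way \citep{Schervish, Ehm}. By Fubini's theorem,
\begin{equation}\label{eq:score}
E[\ell_W(Z,\one_A)]-E[\ell_W(\Psi,\one_A)]\ =\ \int R_Z\,dW.
\end{equation}
The rule $\ell_W$ is bounded if and only if $W$ is finite. The density $2$ gives the Brier score, the density $1/(t\,(1-t))$ gives the logarithmic score, and a point mass gives a cost-weighted loss.

\section{Probing reduction}
\label{se:probing}

Throughout this section, $Z$ is the \emph{probing predictor}
\begin{equation}\label{eq:Z}
Z\ =\ \int_0^1 h(t)\,dt.
\end{equation}
In our notation, Theorem~4.2 of \cite{Tasche} reads
\begin{equation}\label{eq:old}
E[(Z-\Psi)^2]\ =\ 2\int_0^1R_Z(t)\,dt\ \le\ 2\int_0^1 r(t)\,dt.
\end{equation}
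If $r\le\eps$, this implies $R_Z(t)\le E[|Z-\Psi|]\le\sqrt{2\eps}$. Nothing better follows from the mean squared error alone, as is seen from constant $\Psi$ and $Z=\Psi+\sqrt{2\eps}$. We therefore go back to the votes.

\subsection{Preliminaries}

The maximal function of a finite measure $\nu$ on $\mathbb{R}$ is
$$M\nu(s)\ =\ \sup\bigl\{\nu([a,b])/(b-a):\ a\le s\le b,\ a<b\bigr\}.$$
It is measurable because each set $\{M\nu>\lambda\}$ is a union of non-degenerate intervals. We also need the kernel $K_\delta(x)=1/\max(\delta,|x|)$. It is even and non-increasing in $|x|$, so that
\begin{equation}\label{eq:K}
\int_0^1K_\delta(s-t)\,ds\ \le\ \int_{-1/2}^{1/2}K_\delta(x)\,dx\ =\ 2+2\ln\frac1{2\delta},\qquad 0<\delta\le 1/2.
\end{equation}

If $Z$ misses $\Psi$ by $d$ then the wrong votes fill a set of measure at least $d$, but this set may lie far from $Z$ and $\Psi$. The next lemma handles all its possible positions.

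\begin{lemma}\label{le:max}
Let $\nu$ be a finite measure on $\mathbb{R}$, $\psi\in\mathbb{R}$ and $d>0$. For every Borel set $S\subset(\psi,\infty)$ with $|S|\ge d$, it holds that
$$\int_{[\psi,\psi+d]}(t-\psi)\,\nu(dt)\ \le\ \frac1{\ln 2}\int_S(s-\psi)\,M\nu(s)\,ds.$$
\end{lemma}

\begin{proof}
Restricting $\nu$ to $[\psi,\psi+d]$ can only lower the right-hand side. After translating and rescaling, we may thus assume that $\psi=0$, $d=1$ and that $\nu$ is a probability measure on $[0,1]$. Let $F(s)=\nu([0,s])$ and $k(s)=\min(1,\,s\,M\nu(s))$.

For $s\ge1$, the interval $[0,s]$ shows that $k(s)=1$. Since $k\le 1$ and $|S\setminus(0,1)|\ge|(0,1)\setminus S|$, we get
\begin{equation}\label{eq:bathtub}
\int_S s\,M\nu(s)\,ds\ \ge\ \int_0^1k(s)\,ds.
\end{equation}
For $0<s<1$, the intervals $[0,s]$ and $[s,1]$ give
$$s\,M\nu(s)\ \ge\ \max\Bigl(F(s),\ \frac{s}{1-s}\,(1-F(s))\Bigr).$$
With $\rho(s)=\min\bigl(\frac{s}{1-s},\frac{1-s}{s}\bigr)$, we claim that
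\begin{equation}\label{eq:linear}
k(s)\ \ge\ \min\Bigl(1,\frac{s}{1-s}\Bigr)-\rho(s)\,F(s).
\end{equation}
For $s\le1/2$ this follows from the second term of the maximum. For $s>1/2$ we have $\rho<1$ and $1+\rho=1/s$. If $F\ge s$ then $F\ge1-\rho\,F$. If $F\le s$ then $(1-\rho^2)\,F\le1-\rho$, which is the same as $(1-F)/\rho\ge1-\rho\,F$. This proves \eqref{eq:linear}.

Next, it holds that $\int_t^1\rho(s)\,ds\le(1-t)\ln2$ for all $t\in[0,1]$. For $t\ge1/2$ this is true because $\rho$ decreases on $[1/2,1]$ and has average $2\ln2-1<\ln 2$ there. For $t\le1/2$ the integral is at most $(1/2-t)+(\ln2-1/2)=\ln 2-t\le(1-t)\ln 2$.

The first term on the right of \eqref{eq:linear} has integral $\ln2$ over $(0,1)$. Hence, by Fubini's theorem,
$$\int_0^1k(s)\,ds\ \ge\ \ln2-\int\!\int_t^1\rho(s)\,ds\,\nu(dt)\ \ge\ \ln 2\int t\,\nu(dt).$$
Together with \eqref{eq:bathtub}, this is the assertion.
\end{proof}

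\subsection{Main result}

\begin{theorem}\label{th:main}
Under Assumption~\ref{as:setting}, the probing predictor \eqref{eq:Z} has the following properties.
\begin{itemize}
\item[(i)] If $W$ has a density $w$ such that $t\,w(t)$ is non-decreasing and $(1-t)\,w(t)$ is non-increasing, then $\int R_Z\,dW\le\int r\,dW$.
\item[(ii)] For every finite measure $W$ on $(0,1)$,
\begin{equation}\label{eq:weighted}
\int R_Z\,dW\ \le\ \frac1{\ln2}\int_0^1r(s)\,MW(s)\,ds.
\end{equation}
\item[(iii)] For $1\le p<\infty$, it holds that $\|R_Z\|_p\le3\,p\,\|r\|_p$.
\item[(iv)] For all $t\in(0,1)$ and $\delta>0$,
\begin{equation}\label{eq:local}
R_Z(t)\ \le\ \frac\delta2+\frac1{\ln2}\int_0^1\frac{r(s)}{\max(\delta,|s-t|)}\,ds.
\end{equation}
In particular, if $r\le\eps$ almost everywhere for some $0<\eps\le1/4$, then
\begin{equation}\label{eq:uniform}
\sup_{0<t<1}R_Z(t)\ \le\ 2\,\eps\,\log_2(1/\eps).
\end{equation}
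\end{itemize}
Neither the factor $1/\ln2$ in \eqref{eq:weighted} nor the factor $2$ in \eqref{eq:uniform} can be replaced by a smaller number.
\end{theorem}

The inequalities are proved in Appendix~\ref{se:proofmain}. The last statement follows from Example~\ref{ex:sharp} below.

\begin{remark} Some observations on Theorem~\ref{th:main}:
\begin{enumerate}
\item The case $w=2$ of (i) is \eqref{eq:old}. The condition in (i) means that $\ell_W(z,y)$ is convex in $z$, so the logarithmic score is covered too. Item (i) is an instance of the classical sorting argument \citep{Lorentz, CFG} and is included for completeness. The new content is in (ii) to (iv).
\item The form of \eqref{eq:weighted}, with a weight on one side and its maximal function on the other, is borrowed from \cite{FS}. Some such smoothing of $W$ is unavoidable, because in Example~\ref{ex:sharp} we have $r(1/2)=0<R_Z(1/2)$.
\item By \eqref{eq:score} and \eqref{eq:uniform}, the excess score of $Z$ is at most $2\eps\log_2(1/\eps)\,W((0,1))$ for all finite $W$ simultaneously. In the terminology of \cite{Gopalan}, the plain average of the votes is an omnipredictor. Unlike the methods of \cite{GT}, it involves no fitting and adds no term of order $n^{-1/2}$. On the other hand, our bound is informative only if the classifiers are close to Bayes optimal, which those methods do not require.
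\item According to Theorem~3.4 of \cite{Tasche}, $Z$ is sufficient if and only if $L^\ast_{\sigma(Z)}=L^\ast_{\mathcal{H}}$. Since $0\le L^\ast_{\sigma(Z)}-L^\ast_{\mathcal{H}}\le R_Z$, inequality \eqref{eq:uniform} bounds the violation of this criterion uniformly in $t$.
\item The function $e$ is $1$-Lipschitz in $t$. Hence it is enough to train classifiers for the $m$ weights $(j-1/2)/m$ and to use the nearest one for each $t$. This adds at most $1/(2m)$ to $\eps$.
\end{enumerate}
\end{remark}

\begin{example}\label{ex:sharp}
Fix $J\ge2$ and let $\gamma=1/2+1/J$. For $0<y\le1/(2J+2)$, the type $(+,y)$ has posterior $\Psi=1/2-y$, and its votes are positive exactly on
$$\bigl(0,\ 1/2-y/2\bigr)\ \cup\ \bigl(1/2+J\,y,\ 1/2+(J+\gamma)\,y\bigr).$$
For this type $Z=1/2+y/J$, so the decision at $t=1/2$ is wrong and costs $y$. The type $(-,y)$ is the mirror image, with posterior $1-\Psi$ and votes $1-h(1-s)$. Put
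$$\kappa\ =\ \ln2-1/2+\gamma+\ln(1+\gamma/J)\ \in\ (\ln 2,\ \ln2+2/J].$$

First, give probability one to a single type $(+,y)$ and let $W$ be the unit mass at $1/2$. Then $\int R_Z\,dW=y$, while
$$\int_0^1 r(s)\,MW(s)\,ds\ =\ \int_{y/2}^{y}\frac{y-x}{x}\,dx+\int_{Jy}^{(J+\gamma)y}\frac{y+x}{x}\,dx\ =\ \kappa\,y.$$
Letting $J\to\infty$ shows that the factor in \eqref{eq:weighted} is optimal.

Second, let $\eps$ be small and $J=\ln(1/\eps)$. For each sign, let $y$ have the density $\eps/(\kappa\,y^2)$ on $[3\eps,\,1/(2J+2)]$. The total probability used is at most $2/(3\kappa)<1$. We have $r(1/2)=0$, and for $0<x<1/2$,
$$r(1/2\pm x)\ \le\ \frac\eps\kappa\left(\int_x^{2x}\frac{y-x}{y^2}\,dy+\int_{x/(J+\gamma)}^{x/J}\frac{y+x}{y^2}\,dy\right)\ =\ \eps.$$
On the other hand, as $\eps\to0$,
$$R_Z(1/2)\ =\ \frac{2\eps}{\kappa}\,\ln\frac1{6\,\eps\,(J+1)}\ =\ (2-o(1))\,\eps\log_2(1/\eps).$$
Hence the factor in \eqref{eq:uniform} is optimal as well. \hfill\qed
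\end{example}

\section{Optimal combination rules}
\label{se:optimal}

Is the logarithm in \eqref{eq:uniform} a weakness of averaging, or does it affect every way of combining the classifiers without labels? We consider two levels of information.

\begin{definition}\label{de:rules}
A \emph{voting rule} is a map $\Phi$, the same for all models, which produces an $\mathcal{H}\vee\sigma(U)$-measurable predictor $Z=\Phi(h(\cdot,\omega),U)$ with values in $[0,1]$. An \emph{unlabelled rule} may produce any $\mathcal{H}\vee\sigma(U)$-measurable predictor with values in $[0,1]$, provided that the choice depends on the model only through $(\Omega,\mathcal{H},P|_{\mathcal{H}},h)$. For $\eps>0$ let
$$V_0(\eps)\ =\ \inf_{\text{voting rules}}\ \ \sup_{\text{models with }\sup_s r(s)\le\eps}\ \ \sup_{0<t<1}R_Z(t),$$
and define $V_1(\eps)$ in the same way with unlabelled rules.
\end{definition}

Probing reduction is a voting rule. Unlabelled rules correspond to an unlimited supply of unlabelled data. The minimax problem for $V_1$ is in the spirit of \cite{BF}, but one predictor must serve all cost weights.

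\subsection{Voting rules}

The idea is to choose $Z$ such that any posterior value $\psi$ which makes its decision at $t$ costly also makes the votes costly. We measure the cost of the votes by
$$T_\delta(t,\psi)\ =\ \int_0^1e_\psi(s)\,K_\delta(s-t)\,ds.$$
For $\psi\ne t$, define
\begin{equation}\label{eq:q}
q(t,\psi)\ =\ \inf_{\delta>0}\ \frac{405\,\delta+T_\delta(t,\psi)}{4\ln 3\cdot|t-\psi|}.
\end{equation}
This number will bound the probability of a wrong decision at $t$ when the posterior is $\psi$. The predictor is
\begin{equation}\label{eq:rule}
Z\ =\ \int_0^1\one_{\{G(t)>U\}}\,dt,\qquad G(t)\ =\ \min\Bigl(1,\ \inf\bigl\{q(s,\psi):\ s,\psi\in\mathbb{Q},\ 0\le\psi<s<t\bigr\}\Bigr).
\end{equation}
It depends on the votes and on $U$ only. In particular, it does not depend on $\eps$.

\begin{theorem}\label{th:votes}
For all $0<\eps\le1/4$, it holds that
\begin{equation}\label{eq:V0}
\frac\eps2\,\log_3\frac1\eps-\frac54\,\eps\ \le\ V_0(\eps)\ \le\ \frac\eps2\,\log_3\frac1\eps+4\,\eps.
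\end{equation}
The rule given by \eqref{eq:q} and \eqref{eq:rule} achieves the upper bound for all $\eps$ simultaneously. Moreover, for every voting rule and every $1\le p<\infty$ there is a model with $\|R_Z\|_p\ge p\,\|r\|_p/648>0$.
\end{theorem}

The proof is given in Appendix~\ref{se:proofvotes}. We note three consequences:
\begin{itemize}
\item Probing reduction has the optimal order, both in \eqref{eq:uniform} and in Theorem~\ref{th:main}~(iii).
\item Its leading constant in \eqref{eq:uniform} exceeds the optimal one by the factor $4\log_23\approx6.3$.
\item Randomisation can be dropped at the price of a factor $2$. Indeed, $Z$ in \eqref{eq:rule} is monotone in $U$. If the decision at $t$ is wrong for $U=1/2$, it is therefore wrong with probability at least $1/2$. Fixing $U=1/2$ thus gives a deterministic rule with regret at most $\eps\log_3(1/\eps)+8\eps$.
\end{itemize}

\subsection{Unlabelled rules}

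By \eqref{eq:regret}, knowledge of $P|_{\mathcal{H}}$ is enough to check whether a candidate for the posterior is compatible with $r\le\eps$. One compatible candidate can be used to improve the function $q$. The gain is unbounded as $\eps\to0$, but it falls short of removing the logarithm.

\begin{theorem}\label{th:unlabelled}
As $\eps\to0$, it holds that
$$(1-o(1))\,\frac{\eps\,\ln(1/\eps)}{\ln\ln(1/\eps)}\ \le\ V_1(\eps)\ \le\ (2+o(1))\,\frac{\eps\,\ln(1/\eps)}{\ln\ln(1/\eps)}.$$
\end{theorem}

The proof is given in Appendix~\ref{se:proofunlabelled}.

\subsection{Recommendation}

If the classifiers are believed to be nearly Bayes optimal, averaging their votes is adequate even when the users' costs are unknown. If some cost weights matter more than others, \eqref{eq:weighted} suggests weighting the training effort by $MW$ rather than by $W$, because errors at remote weights also move the predictor. A worst-case regret of order $\eps$ at all weights requires labels in the combination step. In that case the methods of \cite{GT} are available.

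\section{Conclusions}
\label{se:conclusions}

We have strengthened the probing theorem from a statement on the area between two Brier curves to a statement on their distance at every point, with the exact leading constant. We have also found the minimax regret of voting rules up to $O(\eps)$ and the minimax order for rules which use unlabelled data.

Two constants are determined here only up to a factor $2$: the one in Theorem~\ref{th:unlabelled} and the one for deterministic voting rules. We also do not know whether a rule can attain the optimal constant of \eqref{eq:V0} and satisfy \eqref{eq:old} at the same time.

\appendix

\section{Proofs}
\label{se:proofs}

\subsection{Proof of Theorem~\ref{th:main}}
\label{se:proofmain}

Fix $\omega$, and write $\psi=\Psi(\omega)$ and $z=Z(\omega)$. Let $B$ be the closed interval with end points $\psi$ and $z$. Then
\begin{equation}\label{eq:between}
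e(\one_{\{z>t\}},t,\psi)\ \le\ |t-\psi|\,\one_B(t).
\end{equation}
If $z\ge\psi$, let $S=\{s\in(\psi,1):h(s)=1\}$. Otherwise let $S=\{s\in(0,\psi):h(s)=0\}$. In both cases \eqref{eq:Z} gives $|S|\ge|z-\psi|$, and $e_\psi(s)=|s-\psi|$ on $S$.

\textbf{Item (i).} The function $(s-\psi)\,w(s)=(1-\psi)\,s\,w(s)-\psi\,(1-s)\,w(s)$ is non-decreasing. Hence, on each side of $\psi$, the function $|s-\psi|\,w(s)$ is non-decreasing in the distance from $\psi$. Since $S$ lies on the same side of $\psi$ as $B$ and $|S|\ge|B|$, it follows that
$$\int_B|s-\psi|\,w(s)\,ds\ \le\ \int_S|s-\psi|\,w(s)\,ds\ \le\ \int_0^1e_\psi(s)\,w(s)\,ds.$$
Now take expectations and use \eqref{eq:between}, \eqref{eq:regret} and Fubini's theorem.

\textbf{Item (ii).} Apply Lemma~\ref{le:max} with $d=|z-\psi|$, after a reflection if $z<\psi$. For every finite measure $\nu$ on $\mathbb{R}$, this gives
\begin{equation}\label{eq:pointwise}
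\int_B|t-\psi|\,\nu(dt)\ \le\ \frac1{\ln2}\int_0^1e_\psi(s)\,M\nu(s)\,ds.
\end{equation}
For $z=\psi$ the inequality is trivial. Choose $\nu=W$ and take expectations.

\textbf{Item (iii).} The case $p=1$ follows from (i). Let $p>1$ and $1/p+1/p'=1$, and let $W$ have a density $w\ge0$ with $\|w\|_{p'}=1$. Then $MW$ is bounded by the sum of the two one-sided maximal functions of $w$. By the maximal theorem of \cite{HL}, each of them has $L^{p'}$-norm at most $p'/(p'-1)=p$. Item (ii) and H\"older's inequality give
$$\int_0^1R_Z(t)\,w(t)\,dt\ \le\ \frac{2p}{\ln2}\,\|r\|_p\ \le\ 3\,p\,\|r\|_p.$$
The supremum of the left-hand side over $w$ is $\|R_Z\|_p$.

\textbf{Item (iv).} Suppose that $\psi\le t\le z$, and let $\nu$ be the uniform distribution on $[t-\delta,t]$. The left-hand side of \eqref{eq:pointwise} equals $\int(u-\psi)^+\,\nu(du)\ge t-\psi-\delta/2$. Furthermore, $M\nu(s)\le K_\delta(s-t)$ for the following reasons:
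\begin{itemize}
\item $M\nu\le1/\delta$ everywhere.
\item For $s>t$, any interval which contains $s$ and has positive mass has length at least $s-t$.
\item For $s<t-\delta$, the supremum defining $M\nu(s)$ is attained by $[s,t]$.
\end{itemize}
If $z\le t\le\psi$, the same argument applies to the uniform distribution on $[t,t+\delta]$. In view of \eqref{eq:between}, we obtain for all $t$ that
$$e(\one_{\{z>t\}},t,\psi)\ \le\ \frac\delta2+\frac1{\ln2}\int_0^1e_\psi(s)\,K_\delta(s-t)\,ds.$$
Taking expectations proves \eqref{eq:local}. With $\delta=2\eps$ and \eqref{eq:K}, it follows that
$$R_Z(t)\ \le\ \eps+\frac{2\eps}{\ln2}\Bigl(1+\ln\frac1{4\eps}\Bigr)\ =\ 2\eps\log_2\frac1\eps+\Bigl(\frac2{\ln2}-3\Bigr)\eps.$$
Since $2/\ln2<3$, this proves \eqref{eq:uniform}. \hfill$\Box$

\subsection{Two lemmas}

The first lemma states when prescribed error probabilities can be realised by a single predictor.

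\begin{lemma}\label{le:separation}
For $t\in(0,1)$ and $\psi\in[0,1]\setminus\{t\}$, let $q(t,\psi)\ge0$ be an $\mathcal{H}$-measurable random variable. Assume that, for each $\omega$, the function $q$ is upper semicontinuous and satisfies
\begin{equation}\label{eq:compatible}
q(t,\psi)+q(t',\psi')\ \ge\ 1\qquad\text{whenever}\quad\psi<t\le t'<\psi'.
\end{equation}
Define $Z$ by \eqref{eq:rule}, and let $E_U$ denote integration over $U$. Then, for all $\omega$ and $\psi\ne t$,
$$E_U\bigl[e(\one_{\{Z>t\}},t,\psi)\bigr]\ \le\ |t-\psi|\,q(t,\psi).$$
\end{lemma}

\begin{proof}
$G$ is non-increasing in $t$. As a countable infimum, it is jointly measurable in $(t,\omega)$. Hence $Z$ is $\mathcal{H}\vee\sigma(U)$-measurable. Fix $\omega$.

Let $\psi<t$. The decision is wrong only if $Z>t$. This implies $U<G(t)$, which has probability $G(t)$. Approximating $(t,\psi)$ by rational pairs admitted in \eqref{eq:rule} and using upper semicontinuity gives $G(t)\le q(t,\psi)$.

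Let $\psi>t$. The decision is wrong only if $Z\le t$. For any $t'\in(t,\psi)$ this implies $U\ge G(t')$, which has probability $1-G(t')$. By \eqref{eq:compatible}, we have $1-G(t')\le q(t',\psi)$. Let $t'$ decrease to $t$ and use upper semicontinuity again.
\end{proof}

The second lemma serves to verify \eqref{eq:compatible}. For $\psi<t\le t'<\psi'$, write
$$D=t-\psi,\qquad\Delta=t'-t,\qquad D'=\psi'-t'.$$
For $\delta,\delta'\ge0$, with $K_0(x)=1/|x|$, define
$$f_\delta(s)=\frac{s-\psi}{D}\,K_\delta(s-t),\qquad g_{\delta'}(s)=\frac{\psi'-s}{D'}\,K_{\delta'}(s-t'),\qquad I(\delta,\delta')=\int_\psi^{\psi'}\min(f_\delta,g_{\delta'})\,ds.$$
A reflection of the line exchanges the primed and unprimed quantities and preserves $I$. On $(\psi,\psi')$ we have $e_\psi(s)=h(s)\,(s-\psi)$ and $e_{\psi'}(s)=(1-h(s))\,(\psi'-s)$. Whatever the votes are, therefore,
\begin{equation}\label{eq:TI}
\frac{T_\delta(t,\psi)}{D}+\frac{T_{\delta'}(t',\psi')}{D'}\ \ge\ I(\delta,\delta').
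\end{equation}

\begin{lemma}\label{le:I}
The integral $I$ has the following lower bounds.
\begin{itemize}
\item[(a)] If $0<\delta'\le\delta$ and $\eta=\delta+\min(\Delta,D')$, then $I(\delta,\delta')\ge\ln(D/\eta)-1$.
\item[(b)] If $\Delta>0$, then $I(0,0)\ge4\ln3$.
\item[(c)] For all $\delta,\delta'>0$, it holds that $405\,(\delta/D+\delta'/D')+I(\delta,\delta')\ge4\ln3$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $0<x<D$. Then $f_\delta(t-x)\ge(1-x/D)/(x+\eta)$. Moreover,
$$g_{\delta'}(t-x)\ =\ \frac{D'+\Delta+x}{D'\,\max(\delta',\Delta+x)}\ \ge\ \max\Bigl(\frac1{\delta+\Delta+x},\ \frac1{\max(\delta',D')}\Bigr)\ \ge\ \frac1{x+\eta}.$$
Hence $I(\delta,\delta')\ge\int_0^D\frac{1-x/D}{x+\eta}\,dx\ge\ln(D/\eta)-1$.

(b) On $(\psi,\psi')$ we have
$$f_0(s)=\Bigl|\frac1D+\frac1{s-t}\Bigr|\qquad\text{and}\qquad g_0(s)=\Bigl|\frac1{D'}+\frac1{t'-s}\Bigr|.$$
On $(t,t')$, the difference $f_0-g_0$ decreases strictly from $\infty$ to $-\infty$, so it has exactly one zero $x_2$ there. Outside $[t,t']$, the equation $f_0=g_0$ is the quadratic equation $D'(s-\psi)(s-t')=D\,(\psi'-s)(s-t)$. The difference $f_0-g_0$ changes sign on $(\psi,t)$ and on $(t',\psi')$. It therefore has exactly one zero $x_1$ in the first interval and one zero $x_3$ in the second. Thus the minimum equals $f_0$ on $(\psi,x_1)\cup(x_2,x_3)$ and $g_0$ on $(x_1,x_2)\cup(x_3,\psi')$.

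Let $a=x_2-x_1$, $b=x_3-x_2$, $u=t-x_1$ and $v=x_2-t$, so that $u+v=a$. Then
\begin{align*}
\int_\psi^{x_1}f_0\,ds+\int_{x_2}^{x_3}f_0\,ds\ &=\ \ln\frac Du+\frac{u+b}{D}-1+\ln\Bigl(1+\frac bv\Bigr)\\
&\ge\ \ln\Bigl(1+\frac bu\Bigr)+\ln\Bigl(1+\frac bv\Bigr)\ \ge\ 2\ln\Bigl(1+\frac{2b}a\Bigr).
\end{align*}
The first inequality uses $y-1\ge\ln y$, and the second uses the convexity of $x\mapsto\ln(1+b/x)$. By reflection, the two integrals of $g_0$ add up to at least $2\ln(1+2a/b)$. Finally,
$$(1+2b/a)(1+2a/b)\ =\ 5+2\,(a/b+b/a)\ \ge\ 9.$$

(c) By reflection, we may assume $\delta'\le\delta$. If $D\le4\delta$, then $405\,\delta/D>4\ln3$ already. If $\min(\Delta,D')\le4\delta$, then (a) and $y-1\ge\ln y$ give
$$\frac{405\,\delta}D+I(\delta,\delta')\ \ge\ \frac{405\,\delta}D-1+\ln\frac D{5\delta}\ \ge\ \ln81\ =\ 4\ln 3.$$
In the remaining case, $D$, $D'$ and $\Delta$ all exceed $4\delta$. For $|s-t|<\delta$ we then have $t'-s>3\delta$ and
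$$g_{\delta'}(s)\ =\ g_0(s)\ <\ \frac1{4\delta}+\frac1{3\delta}\ <\ \frac3{4\delta}\ \le\ f_\delta(s)\ \le\ f_0(s).$$
In the same way, $|s-t'|<\delta'$ implies $f_\delta(s)=f_0(s)<3/(4\delta')\le g_{\delta'}(s)\le g_0(s)$. For all other $s$, we have $f_\delta(s)=f_0(s)$ and $g_{\delta'}(s)=g_0(s)$. Hence $I(\delta,\delta')=I(0,0)$, and (b) applies.
\end{proof}

\subsection{Proof of Theorem~\ref{th:votes}}
\label{se:proofvotes}

\textbf{Upper bound.} The function $q$ in \eqref{eq:q} is an infimum of continuous functions of $(t,\psi)$ and hence upper semicontinuous. It is $\mathcal{H}$-measurable because the infimum can be restricted to rational $\delta$. Condition \eqref{eq:compatible} follows from \eqref{eq:TI} and Lemma~\ref{le:I}~(c).

Apply Lemma~\ref{le:separation} with $\psi=\Psi(\omega)$ and take expectations. The event $\{\Psi=t\}$ contributes no regret. For every $\delta>0$ we obtain
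$$R_Z(t)\ \le\ \frac1{4\ln3}\Bigl(405\,\delta+\int_0^1r(s)\,K_\delta(s-t)\,ds\Bigr).$$
If $r\le\eps$, choose $\delta=\eps/162$. By \eqref{eq:K},
$$R_Z(t)\ \le\ \frac\eps{4\ln3}\Bigl(\frac92+2\ln\frac{81}\eps\Bigr)\ \le\ \frac\eps2\log_3\frac1\eps+4\,\eps.$$

\textbf{Lower bound.} We use the vote patterns
\begin{equation}\label{eq:pattern}
\chi_{x,d}\ =\ \one_{(0,\,x-d/2)}+\one_{[x+d/2,\ x+3d/2)}.
\end{equation}
Such a pattern votes negative near $x$ and positive near $x+d$. No single value of $Z$ agrees with both.

Let $n=\lfloor\log_3(1/\eps)\rfloor$. If $n<2$, the claimed bound is negative, so we may assume $n\ge2$. Put $d_k=3^{-k}$ and $\Gamma=3^{-n}\mathbb{Z}\cap[1/3,2/3)$. For each $t\in\Gamma$, consider the model which has, for every $k=2,\dots,n$, two types of probability $\eps/(3d_k)$ each:
\begin{itemize}
\item a \emph{left} type with votes $\chi_{t,d_k}$ and posterior $t-3d_k/2$,
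\item a \emph{right} type with votes $\chi_{t-d_k,d_k}$ and posterior $t+3d_k/2$.
\end{itemize}
The probabilities add up to less than $\eps\,3^n\le1$.

For the two types of level $k$, the cost $e_\Psi(s)$ vanishes unless
$$s-t\ \in\ [-3d_k/2,\,-d_k/2)\ \cup\ [d_k/2,\ 3d_k/2).$$
On this set the two costs are $3d_k/2+(s-t)$ and $3d_k/2-(s-t)$. Level $k$ therefore contributes exactly $\eps$ to $r(s)$ there. The sets are disjoint for different $k$, so $r\le\eps$.

Fix a voting rule $\Phi$ and write $Z_{x,k}=\Phi(\chi_{x,d_k},U)$. In the model indexed by $t$,
\begin{equation}\label{eq:sum}
R_Z(t)\ \ge\ \frac\eps2\sum_{k=2}^n\bigl(P[Z_{t,k}>t]+P[Z_{t-d_k,k}\le t]\bigr).
\end{equation}
Average the right-hand side over $t\in\Gamma$. Whenever $x$ and $x+d_k$ both lie in $\Gamma$, the terms $P[Z_{x,k}>x]$ and $P[Z_{x,k}\le x+d_k]$ both occur, and their sum is at least $1$. The proportion of such $x$ in $\Gamma$ is $1-3^{1-k}$. For some $t\in\Gamma$, the right-hand side of \eqref{eq:sum} is therefore at least
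$$\frac\eps2\sum_{k=2}^n(1-3^{1-k})\ \ge\ \frac\eps2\Bigl(n-\frac32\Bigr)\ \ge\ \frac\eps2\log_3\frac1\eps-\frac54\,\eps.$$

\textbf{The $L^p$-norms.} Take $n=\lceil p\rceil+1$, $\eps=3^{-n}$ and the model just found. Either the left types or the right types contribute at least $\frac\eps4(n-\frac32)\ge p\,\eps/8$ to $R_Z(t)$. Move the threshold from $t$ towards their posteriors by at most $3^{-n}/2$. Their wrong decisions stay wrong and keep at least $2/3$ of their cost. Hence $R_Z\ge p\,\eps/12$ on an interval of length $3^{-n}/2$. Since $n\le3p$, we have $(3^{-n}/2)^{1/p}\ge1/54$. This gives $\|R_Z\|_p\ge p\,\eps/648$, while $0<\|r\|_p\le\eps$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{th:unlabelled}}
\label{se:proofunlabelled}

Write $N=\ln(1/\eps)$ and assume that $\eps$ is small.

\textbf{Upper bound.} Choose an $\mathcal{H}$-measurable $[0,1]$-valued variable $\Psi_0$ with $E[e_{\Psi_0}(t)]\le\eps$ for all $t$. Such a variable exists because $\Psi$ is one. The condition involves only $h$ and $P|_{\mathcal{H}}$, so an unlabelled rule can make this choice. Let
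$$b(t,\psi)\ =\ \min\bigl((t-\psi)^+,(\Psi_0-t)^+\bigr)+\min\bigl((\psi-t)^+,(t-\Psi_0)^+\bigr).$$
Checking the cases $h(t)=0$ and $h(t)=1$ shows that $b(t,\Psi)\le e_\Psi(t)+e_{\Psi_0}(t)$. Hence $E[b(t,\Psi)]\le2\eps$.

For $\Lambda\ge6$, define the continuous function
$$q(t,\psi)\ =\ \frac1{|t-\psi|}\left(\frac{T_\eps(t,\psi)}{\ln(\Lambda/2)-1}+\Lambda\,\bigl(b(t,\psi)+\eps\bigr)\right).$$
To verify \eqref{eq:compatible}, we may assume that $q(t,\psi)<1$ and $q(t',\psi')<1$, and by reflection that $D\ge D'$. From $q(t,\psi)<1$ we get
$$\min\bigl(D,(\Psi_0-t)^+\bigr)+\eps\ <\ D/\Lambda.$$
The minimum cannot equal $D$, so $\Psi_0-t+\eps<D/\Lambda$. In the same way, $t'-\Psi_0+\eps<D'/\Lambda$. Adding these inequalities yields $\Delta+\eps<2D/\Lambda$. Lemma~\ref{le:I}~(a) now gives $I(\eps,\eps)\ge\ln(\Lambda/2)-1$, and \eqref{eq:compatible} follows from \eqref{eq:TI}.

Define $Z$ by \eqref{eq:rule} with this $q$. By Lemma~\ref{le:separation} and \eqref{eq:K},
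$$R_Z(t)\ \le\ \eps\left(\frac{2+2N}{\ln(\Lambda/2)-1}+3\Lambda\right)\qquad\text{for all }t.$$
For $\Lambda=N/(\ln N)^2$, the right-hand side is $(2+o(1))\,\eps\,N/\ln N$.

\textbf{Lower bound.} We construct models which differ only in their posteriors. Fix integers $m\ge2$ and $\beta\ge4m$, and put
$$n=\Bigl\lfloor\frac N{\ln(m\beta)}\Bigr\rfloor,\qquad l=\Bigl\lceil\frac{\ln n}{\ln\beta}\Bigr\rceil,\qquad\theta=\frac\eps{l+5},\qquad D_k=\beta^{-k},\qquad d_k=\beta^{-k-l}.$$
For small $\eps$ we have $l\ge1$, and hence $D_k\ge8\,d_k$.

\emph{Types and votes.} For a word $\iota=(i_1,\dots,i_k)\in\{0,\dots,m-1\}^k$ with $1\le k\le n$, let $x_\iota=1/2+\sum_{j=1}^k i_j\,d_j$. Every such word with $i_k\le m-2$ is a type. It has probability $\theta/D_k$ and votes $\chi_{x_\iota,d_k}$ as in \eqref{eq:pattern}. The probabilities add up to at most $2\theta\,(m\beta)^n<1$.

\emph{Posteriors.} There is one model for each word $(i_1,\dots,i_n)$ of full length. Write $t=x_{(i_1,\dots,i_n)}$ and $x_k=x_{(i_1,\dots,i_k)}$, so that
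\begin{equation}\label{eq:close}
0\ \le\ t-x_k\ \le\ \frac{m-1}{\beta-1}\,d_k\ \le\ \frac{d_k}4.
\end{equation}
In this model, the posteriors at level $k$ are as follows:
\begin{itemize}
\item If $i_k\le m-2$, the type $(i_1,\dots,i_k)$ has posterior $t-D_k$. We call it the left type.
\item If $i_k\ge1$, the type $(i_1,\dots,i_{k-1},i_k-1)$ has posterior $t+D_k$. We call it the right type.
\item Every other type $\iota$ of length $k$ has the default posterior $x_\iota+d_k/2$.
\end{itemize}
All these numbers lie in $(0,1)$.

\emph{The classifiers have regret at most $\eps$.} A type $\iota$ of length $k$ with default posterior has cost at most $d_k$, and its cost vanishes outside $[x_\iota-d_k/2,\,x_\iota+3d_k/2)$. For fixed $k$, the $x_\iota$ are distinct points of $1/2+d_k\mathbb{Z}$, so each $s$ lies in at most two of these intervals. The default types together contribute at most $2\,n\,\theta\,\beta^{-l}\le2\theta$ to $r(s)$.

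The left type of level $k$ has cost at most $D_k$ on $(t-D_k,\,x_k-d_k/2)$, cost at most $2D_k$ on $[x_k+d_k/2,\,x_k+3d_k/2)$, and no cost elsewhere. The right type has cost at most $D_k$ on $[x_k+d_k/2,\,t+D_k)$, cost at most $2D_k$ on $[x_k-3d_k/2,\,x_k-d_k/2)$, and no cost elsewhere. The two long intervals lie on opposite sides of $t$, and so do the two short ones. By \eqref{eq:close}, the two types together contribute to $r(s)$ at most
$$\theta\,\one_{\{d_{k+1}\le|s-t|<D_k\}}+2\,\theta\,\one_{\{d_k/4\le|s-t|<2d_k\}}.$$
For fixed $s$, the first indicator is non-zero for at most $l+1$ values of $k$. Since $\beta\ge8$, the second is non-zero for at most one value. Altogether, $r(s)\le(l+5)\,\theta=\eps$.

\emph{Every unlabelled rule has large regret.} The rule produces the same $Z$ in all $m^n$ models. Pick the full word uniformly at random. For a type $\iota$ of length $k$, let $\pi_\iota$ be the probability that $Z>x_\iota+d_k/2$ on this type.
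\begin{itemize}
\item With probability $m^{-k}$, the type $\iota$ is a left type. Then $t\le x_\iota+d_k/4$, and $\iota$ contributes at least $\theta\,\pi_\iota$ to $R_Z(t)$.
\item With probability $m^{-k}$, it is a right type. Then $t\ge x_\iota+d_k$, and $\iota$ contributes at least $\theta\,(1-\pi_\iota)$.
\end{itemize}
The mean contribution of $\iota$ is thus at least $\theta\,m^{-k}$. There are $(m-1)\,m^{k-1}$ types of length $k$. In at least one of the models, therefore,
$$R_Z(t)\ \ge\ \Bigl(1-\frac1m\Bigr)\,n\,\theta\ =\ (1-o(1))\,\Bigl(1-\frac1m\Bigr)\,\frac{\ln\beta}{\ln(m\beta)}\cdot\frac{\eps\,N}{\ln N}\qquad\text{as }\eps\to0.$$
Letting first $\beta\to\infty$ and then $m\to\infty$ gives $\liminf_{\eps\to0}V_1(\eps)\ln N/(\eps N)\ge1$. \hfill$\Box$

\end{document}
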